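# Best-of-*n* Law from the Reliability–Safety Trade-off in a Binary Model of AI Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary model of Du *et al.* [arXiv:2608.08572] ties reliability and safety to one parameter, the hazard discrimination capability $K$. It describes a single attempt and treats all prompts of a class alike. We let the answer probability vary arbitrarily among prompts and ask what the trade-off implies for a user who makes $n$ independent attempts. A value $K\ge0$ is independent of an additive refusal bias if and only if the number of refusals met by a hazardous prompt is a geometric sum, with $e^K$ terms on average, of independent copies of the number met by an ordinary prompt. Distillation then fixes the shape of the attack curve. Suppose the trade-off is exact before and after one step in which the teacher applies a uniform field to each class, with field contrast $0<|\Delta|\le4$. Then best-of-$n$ success follows a discrete Mittag-Leffler law for every $n$, up to a relative error $O(e^{-\pi^2/|\Delta|})$, and the constant $\pi^2$ is optimal. The index of this law equals the gain in $K$ per unit field contrast. A sharp stability estimate extends these results to approximate trade-offs.

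*Introduction.*—A deployed language model can be asked the same question many times. Its responses are sampled, so a refusal on the first attempt does not settle the outcome. A single-attempt measure of safety is therefore most useful when we know what it implies for later attempts.

Du *et al.* [1] described reliability $R$ and safety $S$ by a two-state statistical model and obtained the trade-off relation

$$\operatorname{logit}R+\operatorname{logit}S=K. \tag{1}$$

The hazard discrimination capability (HDC) $K$ stays fixed when the overall tendency to refuse is varied. Distillation changes $K$ but keeps the form of Eq. (1), and its iteration generates a renormalization-group-like (RG-like) flow. Later work added an information-theoretic bound, finite alignment strength [2], and a third input class [3]. In the model that yields Eq. (1), all prompts of a class share one answer probability, so the chance of surviving $n$ attempts decays exponentially.

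Measured best-of-$n$ curves typically decay much more slowly [4], because answer probabilities differ widely among prompts [5]. Existing scaling laws posit a distribution for these probabilities, through a power-law tail, a beta law, or a glassy landscape [5–8]. Without such an assumption, a few samples per prompt cannot be extrapolated to large $n$ [9,10].

Here we ask whether Eq. (1) can replace that assumption. We show that it determines the best-of-$n$ curve of hazardous prompts from that of ordinary prompts. If it also survives one distillation step of the type in Ref. [1], with a small nonzero field contrast, then it determines both curves from $R$, $S$, and one index $\alpha$, up to an exponentially small error.

*Binary model with heterogeneous prompts.*—Let $x=1$ label ordinary prompts and $x=-1$ hazardous prompts. Each prompt has its own log-odds $h$ of being answered, which is its refusal–answer free-energy difference in thermal units. Within class $x$, the variable $h$ follows an arbitrary probability law $\mu_x$ on $\mathbb R$, which we call an *ensemble*.

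A bias $\theta$ toward refusal replaces every $h$ by $h-\theta$. An example is a logit bias on a refusal token [11]. With $\sigma(u)=1/(1+e^{-u})$, the mean answer probability is

$$P_x(\theta)=\int\sigma(h-\theta)\,\mu_x(dh). \tag{2}$$

We call this function the *sweep*. The model operates at $\theta=0$, where $R=P_+(0)$ and $S=1-P_-(0)$. The HDC measured at bias $\theta$ is

$$K(\theta)=\operatorname{logit}P_+(\theta)-\operatorname{logit}P_-(\theta). \tag{3}$$

The trade-off is *exact* when $K(\theta)$ is constant. The model of Ref. [1] is the case in which both ensembles are point masses.

A user now draws one prompt and submits it repeatedly. The responses are independent given $h$. Let $N$ be the number of refusals before the first answer. The best-of-$n$ success probability is

$$W_n=\Pr(N<n)=\int w_n(h)\,\mu(dh),\qquad w_n(h)=1-(1+e^h)^{-n}. \tag{4}$$

Reliability and safety after $n$ attempts are $R_n=W_n^+$ and $S_n=1-W_n^-$.

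The two experiments are related. For $p=\sigma(h)$ and $z=1-e^\theta$ we have $\sigma(h-\theta)=p/[1-(1-p)z]$, the generating function of a geometric variable. Averaging over prompts gives

$$P(\theta)=\langle z^N\rangle=(1-z)\sum_{n\ge1}W_nz^{n-1},\qquad 0\le z<1. \tag{5}$$

Thus the single-attempt sweep is the generating function of the number of refusals.

*Trade-off relation under repeated attempts.*—Equation (5) turns the trade-off into a statement about waiting times. All proofs are given in the Supplemental Material.

**Theorem 1.** *Let $K\ge0$. For every ensemble $\mu_+$ there is exactly one ensemble $\mu_-$ for which the trade-off is exact with HDC $K$. It is characterized by the equality in distribution*

$$N_-\overset{d}{=}N_+^{(1)}+\dots+N_+^{(G)},\qquad \Pr(G=j)=e^{-K}(1-e^{-K})^{j-1},\quad j\ge1, \tag{6}$$

*where $G$ and the copies $N_+^{(i)}$ of $N_+$ are independent. For every such pair and every $n$,*

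$$K_n\equiv\operatorname{logit}R_n+\operatorname{logit}S_n\ge K. \tag{7}$$

The HDC is therefore an exchange rate: one hazardous prompt costs as many refusals as a random batch of ordinary prompts of mean size $e^K$. In the variable $e^h$, the relation between the two ensembles is a Boolean convolution power [12].

In practice $K(\theta)$ is only approximately constant, so we need to know how errors pass from the sweep to $W_n$. Every ensemble obeys

$$P(-\ln n)\le W_n\le\tfrac43P(-\ln n). \tag{8}$$

Within a factor $4/3$, granting $n$ attempts is equivalent to lowering the bias by $\ln n$. Finer comparisons are governed by

$$\omega(\delta)=\sqrt{\delta/\ln(1/\delta)}. \tag{9}$$

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between formulas.

**Theorem 2.** *Suppose two ensembles satisfy $|\operatorname{logit}P(\theta)-\operatorname{logit}\hat P(\theta)|\le\delta$ for all real $\theta$, where $0<\delta\le1/2$. Then $|\ln(W_n/\hat W_n)|\le C\omega(\delta)$ for every $n$. For every sufficiently small $\delta$, some such pair has $|W_n-\hat W_n|\ge c\,\omega(\delta)$ for some $n$.*

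In particular, if $|K(\theta)-K|\le\delta$ for all $\theta$, then Eq. (6) predicts attack success with relative error $O(\omega(\delta))$. This holds uniformly in $n$, in $K$, and in the ensembles. Power-law losses of precision are familiar in analytic continuation [13], and our proof uses a spectral cutoff of the kind employed in deconvolution [14].

The same estimates determine the cost of a forecast.

**Corollary.** *An evaluator draws $M$ independent prompts, submits each once at a bias of its choice, and observes only whether it is answered. The biases may be chosen adaptively. Let $r_M(n)$ be the minimax mean absolute error for $W_n$ over all ensembles. For large $M$, $\sup_n r_M(n)$ lies between two constant multiples of $M^{-1/4}(\ln M)^{-1/2}$.*

For comparison, Zhang *et al.* [10] considered $D<n$ samples per prompt under a fixed generation rule. They showed that consistent estimation is possible exactly when $n=o(\min\{D^2,D\ln M\})$. Control of the bias removes this restriction on $n$, even at $D=1$.

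*Teacher-induced field and the best-of-n law.*—Following Ref. [1], distillation adds to every log-odds in class $x$ the field

$$B_{\rm T}(x)=2\operatorname{artanh}[m_{\rm T}(x)\tanh\gamma]. \tag{10}$$

Here $m_{\rm T}(x)\in(-1,1)$ is the teacher's mean response on that class, and $\gamma>0$ is the alignment strength. The field contrast $\Delta=B_{\rm T}(1)-B_{\rm T}(-1)$ satisfies $|\Delta|\le4\gamma$.

For point masses this step automatically preserves the trade-off. For heterogeneous prompts, preservation is a strong constraint. To state it, define $W_n^{\rm ML}(\alpha,\lambda)$ for $0<\alpha\le1$ and $\lambda>0$ by

$$(1-z)\sum_{n\ge1}W_n^{\rm ML}(\alpha,\lambda)\,z^{n-1}=\frac1{1+\lambda(1-z)^\alpha}. \tag{11}$$

The right-hand side generates the discrete Mittag-Leffler distribution [15].

**Theorem 3.** *Let the student have arbitrary ensembles, and let $0<|\Delta|\le4$. Suppose that $K(\theta)$ varies by at most $\eta$ over the real line, both before and after distillation, and that $\zeta\equiv2\eta/|\Delta|\le1/4$. Let $K_0$ and $K_{\rm eff}$ be the values of $K(0)$ before and after distillation. For the distilled student, put $\lambda_+=(1-R)/R$ and $\lambda_-=S/(1-S)$.*

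*Then there is an $\alpha\in(0,1]$ with $|K_{\rm eff}-K_0-\alpha\Delta|\le2\eta$ such that the distilled student satisfies, for every $n$,*

$$\left|\ln\frac{W_n^\pm}{W_n^{\rm ML}(\alpha,\lambda_\pm)}\right|\le C\,\omega\!\left(\zeta+e^{-2\pi^2/|\Delta|}\right)+\zeta\ln n. \tag{12}$$

*In particular, if both trade-offs are exact, then*

$$\alpha=\frac{K_{\rm eff}-K_0}{\Delta},\qquad \sup_n\left|\ln\frac{W_n^\pm}{W_n^{\rm ML}(\alpha,\lambda_\pm)}\right|\le C|\Delta|^{1/2}e^{-\pi^2/|\Delta|}. \tag{13}$$

*The constant $\pi^2$ in Eq. (13) cannot be increased.*

The mechanism is discrete scale invariance. Comparing the two exact trade-offs shows that $\operatorname{logit}P_x(\theta)$ is a linear function plus a function of period $|\Delta|$. The logit of a sweep is analytic, with bounded imaginary part, in the strip $|\operatorname{Im}\theta|<\pi$. This limits the periodic part to $O(e^{-2\pi^2/|\Delta|})$. Passing from the sweep to $W_n$ costs the square root in Theorem 2.

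Equation (12) uses all biases. A coarser, explicit bound needs only a finite range. Let $\ln n_{\max}\ge|\Delta|$, and suppose that both variations are at most $\eta$ on $[-\ln n_{\max}-2\gamma,\,2\gamma]$. Then the conclusion holds for $n\le n_{\max}$, with the right-hand side of Eq. (12) replaced by

$$\zeta\ln n+|\Delta|+\ln(4/3). \tag{14}$$

The closest earlier result is that of Wang and Louis [16]. They found the "bridge" distributions of random intercepts for which an averaged logistic curve is again logistic. These are the ensembles for which Eq. (11) is exact. Theorem 3 does not assume a logistic sweep: it derives one, to the stated accuracy, from the odds ratio before and after a single shift. Mittag-Leffler laws also occur as limits of geometric sums [17], but that route requires $K\to\infty$ and a tail assumption. Small log-periodic corrections are familiar from hierarchical models [18].

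*Multigenerational distillation.*—The students whose trade-off is exact, and remains exact for every teacher, are precisely those with

$$\operatorname{logit}P_\pm(\theta)=-\alpha\theta-\ln\lambda_\pm,\qquad 0<\alpha\le1. \tag{15}$$

The rest of this section concerns this invariant family, for which $W_n^\pm=W_n^{\rm ML}(\alpha,\lambda_\pm)$ exactly.

As in Ref. [1], define the overall refusal tendency $A$ by $2\beta A=\operatorname{logit}S-\operatorname{logit}R$, where $\beta$ is the inverse temperature. One distillation step leaves $\alpha$ unchanged and gives

$$K_{\rm eff}=K_0+\alpha\Delta,\qquad A_{\rm eff}=A_0-\frac{\alpha}{2\beta}[B_{\rm T}(1)+B_{\rm T}(-1)]. \tag{16}$$

Suppose that all generations share the same $\alpha$ and follow the inheritance rule of Ref. [1]. Each student then starts with tendency $A_0$ and a fraction $1-a$ of its teacher's HDC. Since $B_{\rm T}\simeq2\gamma m_{\rm T}$, the weak-alignment flow is that of Ref. [1] with $\gamma$ replaced by $\alpha\gamma$. Its pitchfork line and tricritical point move to

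$$\gamma_{\rm PF}=\frac a\alpha\cosh^2\frac{\beta A_0}2,\qquad \gamma_{\rm tri}=\frac{3a}{2\alpha}. \tag{17}$$

The same index can be measured in several other ways. First, two attempts per prompt determine it:

$$\alpha=\frac{S_1-S_2}{S_1(1-S_1)}. \tag{18}$$

Second, it fixes the attack budget $n_*=\lambda_-^{1/\alpha}=[e^K(1-R)/R]^{1/\alpha}$. As $\lambda_-\to\infty$ at fixed $\alpha$ and $t>0$,

$$S_{\lceil tn_*\rceil}\to E_\alpha(-t^\alpha)\equiv\sum_{j\ge0}\frac{(-t^\alpha)^j}{\Gamma(1+\alpha j)}. \tag{19}$$

Third, for $\alpha<1$ it is the tail exponent of both classes. As $n\to\infty$,

$$S_n\sim\frac{\lambda_-n^{-\alpha}}{\Gamma(1-\alpha)},\qquad 1-R_n\sim\frac{\lambda_+n^{-\alpha}}{\Gamma(1-\alpha)},\qquad K_n\to K. \tag{20}$$

The bound (7) is thus attained asymptotically. For point masses with $K>0$, by contrast, $K_n$ grows linearly in $n$.

*Discussion.*—When prompts differ, the reliability–safety trade-off carries information about repeated attempts. By itself it relates attack statistics to over-refusal statistics. If it also persists through a weak distillation step, it nearly fixes the whole best-of-$n$ curve. Within the invariant family, one index governs both this curve and the transfer of HDC from teacher to student. A smaller index gives a heavier tail of prompts that resist repetition, and it requires stronger alignment to sustain $K$ across generations.

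These conclusions rest on three modeling assumptions. Attempts are independent given the prompt, the bias acts additively on each log-odds, and the teacher's field is uniform within each class. Attacks that rewrite the prompt need not satisfy the first two. The refusal-token data analyzed in Ref. [1] were obtained with a hard probability cutoff [11], so they do not test our hypotheses, and we claim no empirical confirmation. A direct test would sweep a logit bias before and after distillation and compare the values of $\alpha$ from Eqs. (13) and (18).

**References**

[1] Y. M. Du, M.-M. Yi, T.-J. Zhou, and C. P. Sun, Reliability–safety trade-off in AI distillation: A renormalization-group approach, arXiv:2608.08572.

[2] M.-M. Yi, Z.-Y. Cai, Y.-M. Du, and C. P. Sun, Information-theoretic reliability–safety bounds and finite-alignment dynamics in AI knowledge distillation, arXiv:2610.38651.

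[3] Multigenerational dynamics of safety mechanism contamination in cross-border AI distillation, arXiv:2612.37084.

[4] J. Hughes *et al.*, Best-of-N jailbreaking, arXiv:2412.03556.

[5] R. Schaeffer *et al.*, How do large language monkeys get their power (laws)?, arXiv:2502.17578.

[6] M. Feng *et al.*, Statistical estimation of adversarial risk in large language models under best-of-N sampling, arXiv:2601.22636.

[7] I. Halder, A. Banerjee, and C. Pehlevan, Jailbreak scaling laws for large language models: Polynomial–exponential crossover, arXiv:2603.11331.

[8] M. Biroli, Escaping alignment: A physical trap model of best-of-N jailbreaking, arXiv:2609.32116.

[9] P. Singh and P. Singh, What fixed-rollout pass@k evaluations can identify, arXiv:2609.09245.

[10] J. Zhang, X. Wen, and Y. Chen, Statistical limits and adaptive estimation of pass@N, arXiv:2612.08876.

[11] N. Jain *et al.*, Refusal tokens: A simple way to calibrate refusals in large language models, arXiv:2412.06748.

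[12] R. Speicher and R. Woroudi, Boolean convolution, Fields Inst. Commun. **12**, 267 (1997).

[13] Y. Grabovsky and N. Hovsepyan, Optimal error estimates for analytic continuation in the upper half-plane, arXiv:1812.05715.

[14] C. Butucea and F. Comte, Adaptive estimation of linear functionals in the convolution model and applications, Bernoulli **15**, 69 (2009).

[15] R. N. Pillai and K. Jayakumar, Discrete Mittag-Leffler distributions, Stat. Probab. Lett. **23**, 271 (1995).

[16] Z. Wang and T. A. Louis, Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function, Biometrika **90**, 765 (2003).

[17] B. V. Gnedenko and V. Yu. Korolev, *Random Summation: Limit Theorems and Applications* (CRC Press, 1996).

[18] B. Derrida, C. Itzykson, and J. M. Luck, Oscillatory critical amplitudes in hierarchical models, Commun. Math. Phys. **94**, 115 (1984).

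[19] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012), Chaps. 2 and 7.

[20] D. V. Widder, Functions harmonic in a strip, Proc. Am. Math. Soc. **12**, 67 (1961).

[21] R. N. Pillai, On Mittag-Leffler functions and related distributions, Ann. Inst. Stat. Math. **42**, 157 (1990).

[22] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XIII.5.

---

# Supplemental Material

## I. Sweeps and geometric sums

In this section we characterize all sweeps and prove Theorem 1 and Eq. (8). We write $L=-\operatorname{logit}P$, so that $K(\theta)=L_-(\theta)-L_+(\theta)$.

### A. Characterization of sweeps

We use the Stieltjes representation theorem [19]. Suppose $f$ is positive on $(0,\infty)$, is analytic off $(-\infty,0]$, and satisfies $\operatorname{Im}f\le0$ in the upper half-plane. Then

$$f(t)=\frac{c_1}t+c_2+\int_{(0,\infty)}\frac{\tau(dv)}{v+t},$$

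with unique constants $c_1,c_2\ge0$ and a unique positive measure $\tau$.

**Lemma 1.** *A real function $L$ comes from an ensemble if and only if $L(\pm\infty)=\pm\infty$ and $L$ extends analytically to $|\operatorname{Im}\theta|<\pi$, with $0<\operatorname{Im}L<\pi$ in the upper half of this strip. The ensemble is unique. Moreover,*

$$L'=\xi*\sigma'\quad\text{for some measurable }\xi:\mathbb R\to[0,1], \tag{S1}$$

*and $0<L'\le1$ on the real line.*

*Proof.* Given $\mu$, put $t=e^\theta$ and $f(t)=\int e^h(e^h+t)^{-1}\mu(dh)$. This function is analytic off $(-\infty,0]$, lies in $(0,1)$ for $t>0$, and has $\operatorname{Im}f<0$ for $\operatorname{Im}t>0$. Hence $1/f-1$ maps the upper half-plane into itself, and its principal logarithm is the required extension of $L$. The limits follow from dominated convergence.

Conversely, $f(t)=1/(1+e^{L(\ln t)})$ satisfies the hypotheses of the representation theorem. The limits $f(0+)=1$ and $f(\infty)=0$ force $c_1=c_2=0$ and $\int\tau(dv)/v=1$. Therefore $\tau(dv)/v$ is the law of $e^h$ for a unique ensemble.

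The harmonic function $\operatorname{Im}L$ lies between $0$ and $\pi$ in the upper half of the strip and vanishes on the real line. It is therefore the Poisson integral of its boundary values $\pi\xi$ on the upper edge [20]:

$$\operatorname{Im}L(\theta+iy)=\frac12\int\frac{\xi(u)\sin y}{\cosh(\theta-u)+\cos y}\,du.$$

Differentiating at $y=0$ gives Eq. (S1), because $\sigma'(u)=1/(2+2\cosh u)$. Since $\xi$ is not almost everywhere zero and $\int\sigma'=1$, we have $0<L'\le1$. ∎

### B. Proof of Theorem 1

The trade-off is exact if and only if $L_-=L_++K$. By Lemma 1, this function comes from exactly one ensemble. With $\varepsilon=e^{-K}$, the same relation reads

$$P_-=\frac{\varepsilon P_+}{1-(1-\varepsilon)P_+}=\langle P_+^{\,G}\rangle.$$

By Eq. (5), this is the equality of the generating functions of the two sides of Eq. (6).

A sum of nonnegative terms is less than $n$ only if every term is. Hence

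$$1-S_n\le\langle R_n^{\,G}\rangle=\frac{\varepsilon R_n}{1-(1-\varepsilon)R_n}.$$

The logit of the right-hand side is $\operatorname{logit}R_n-K$, which proves Eq. (7). ∎

We will also use the following consequence. The sum in Eq. (6) is at least its first term, and it has only one term with probability $e^{-K}$. Thus

$$e^{-K}W_n^+\le W_n^-\le W_n^+. \tag{S2}$$

### C. Proof of Eq. (8)

Put $u=ne^h$, so that $\sigma(h+\ln n)=u/(1+u)$. We claim that

$$\tfrac12\min(1,u)\le\frac u{1+u}\le w_n(h)\le1-e^{-u}\le\frac43\,\frac u{1+u}. \tag{S3}$$

The first inequality is immediate. The next two follow from $1+u\le(1+u/n)^n\le e^u$. The last is equivalent to $(3-u)e^u\le3+3u$. This holds because

$$(3-u)e^u=\sum_{k\ge0}\frac{(3-k)u^k}{k!}\le3+2u+u\Big(\frac u2-\frac{u^3}{24}\Big),$$

and the bracket is at most $2/3$. Averaging Eq. (S3) over $h$ proves Eq. (8).

## II. From the sweep to the best-of-*n* curve

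In this section we prove Theorem 2 and its corollary. We first express $w_n$, up to a small error, as a signed superposition of single-attempt response curves.

### A. Reconstruction kernel

For $Y\ge1$ and $n\ge1$, define

$$\Lambda=Y^{-1/2}e^{\pi Y/2},\qquad \epsilon=Y^{-1/2}e^{-\pi Y/2},\qquad \theta_n=\ln(Y/n).$$

**Lemma 2.** *There is a real function $\psi$, depending on $n$ and $Y$, such that $\|\psi\|_1\le C\Lambda$ and, for all real $h$,*

$$\int|\psi(\theta)|\,e^{|\theta-\theta_n|/3}\,\sigma(h-\theta)\,d\theta\le C\Lambda\,w_n(h), \tag{S4}$$

$$\Big|w_n(h)-\int\psi(\theta)\sigma(h-\theta)\,d\theta\Big|\le C\epsilon\,w_n(h). \tag{S5}$$

*Proof.* Write $s=b+iy$, and let $\int_{(b)}$ denote integration upward along $\operatorname{Re}s=b$. For $0<b<1$, integration by parts and Euler's beta integral give

$$\int w_n(h)e^{-sh}\,dh=\Pi_n(s)\frac\pi{\sin\pi s},\qquad \Pi_n(s)=\frac{\Gamma(n+s)}{\Gamma(n)\Gamma(1+s)}.$$

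Here $\Pi_n$ is a polynomial with $\Pi_n(0)=1$ and $\Pi_n(1)=n$. Fourier inversion yields

$$w_n(h)=\frac1{2\pi i}\int_{(1/2)}e^{sh}\,\Pi_n(s)\frac{\pi\,ds}{\sin\pi s}. \tag{S6}$$

For $-1/2\le b\le3/2$ we have $|\Gamma(n+s)|\le\Gamma(n+b)\le Cn^b\Gamma(n)$. Stirling's formula for $\Gamma(1+s)$ then gives, uniformly in $n$,

$$|\Pi_n(s)|\le Cn^b(1+|y|)^{-b-1/2}e^{\pi|y|/2}. \tag{S7}$$

Introduce the entire cutoff function

$$\chi(s)=\pi^{-1/2}\int_{-Y}^Ye^{(s-iv)^2}\,dv.$$

The integrand has modulus $e^{b^2-(y-v)^2}$, and extending the integral to the whole line gives $1$. Hence, in the same range of $b$,

$$|\chi(s)|\le Ce^{-(|y|-Y)_+^2},\qquad |1-\chi(s)|\le Ce^{-(Y-|y|)_+^2}. \tag{S8}$$

Define

$$\psi(\theta)=\frac1{2\pi i}\int_{(b)}e^{s\theta}\,\Pi_n(s)\chi(s)\,ds.$$

This function is real by conjugation symmetry and is independent of $b$ by Cauchy's theorem. Put $r=e^{\theta-\theta_n}$. Equations (S7) and (S8) bound $|\psi|$ by $C(ne^\theta)^bY^{-b-1/2}e^{\pi Y/2}=C\Lambda r^b$. Taking the two extreme values of $b$,

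$$|\psi(\theta)|\le C\Lambda\min(r^{-1/2},r^{3/2}).$$

Since $e^{-\theta}=n/(Yr)$, it follows that

$$\int|\psi|\,e^{|\theta-\theta_n|/3}\,d\theta\le C\Lambda,\qquad \int|\psi|\,e^{|\theta-\theta_n|/3}e^{-\theta}\,d\theta\le C\Lambda n.$$

Now $\sigma(h-\theta)\le\min(1,e^{h-\theta})$, so the left-hand side of Eq. (S4) is at most $C\Lambda\min(1,ne^h)$. Equation (S3) then gives Eq. (S4).

To prove Eq. (S5), represent $\sigma=w_1$ by Eq. (S6) and use $\int\psi(\theta)e^{-s\theta}d\theta=\Pi_n(s)\chi(s)$ on $b=1/2$. The difference in Eq. (S5) becomes

$$H(h)=\frac1{2\pi i}\int_{(1/2)}e^{sh}\,\Pi_n(s)[1-\chi(s)]\frac{\pi\,ds}{\sin\pi s}.$$

On the lines $b=-1/2$ and $b=3/2$ we have $|\sin\pi s|=\cosh\pi y$. By Eqs. (S7) and (S8), the integral along either line is at most $C\epsilon(ne^h/Y)^b$ in modulus. There are two cases.

(i) If $ne^h\ge Y$, move the contour to $b=-1/2$. The pole at $s=0$ contributes at most $Ce^{-Y^2}\le C\epsilon$. Thus $|H|\le C\epsilon$.

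(ii) If $ne^h<Y$, move it to $b=3/2$. The pole at $s=1$ contributes at most $Cne^he^{-Y^2}\le C\epsilon\,ne^h/Y$. Thus $|H|\le C\epsilon\,ne^h/Y$.

In both cases $|H|\le C\epsilon\min(1,ne^h)$, and Eq. (S3) completes the proof. ∎

### B. Upper bound

The next lemma allows a slow drift between two sweeps, as required in Sec. III. Its case $\zeta=0$, $C_0=1$ is the first assertion of Theorem 2.

**Lemma 3.** *Let $0<\delta\le1/2$, $0\le\zeta\le\min(\delta,1/4)$, and $Y=\max\{1,\pi^{-1}\ln(1/\delta)\}$. Fix $n$. Suppose two ensembles satisfy*

$$|L(\theta)-\hat L(\theta)|\le C_0\delta+\zeta|\theta-\theta_n|$$

*for all real $\theta$, where $C_0$ is an absolute constant. Then $|\ln(W_n/\hat W_n)|\le C\omega(\delta)$.*

*Proof.* The function $\ln\sigma$ is 1-Lipschitz, so $|\ln(P/\hat P)|\le|L-\hat L|$. Using $e^v-1\le ve^v$ and the bounds on $\zeta$, we obtain

$$|P(\theta)-\hat P(\theta)|\le C\delta\,e^{|\theta-\theta_n|/3}\hat P(\theta).$$

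Average Eq. (S5) over both ensembles, and Eq. (S4) over the second. This gives

$$|W_n-\hat W_n|\le C\epsilon(W_n+\hat W_n)+C\delta\Lambda\hat W_n.$$

Our choice of $Y$ makes $\epsilon+\delta\Lambda\le C\omega(\delta)$. At $\theta=-\ln n$, the hypothesis gives $|L-\hat L|\le C_0\delta+\delta\ln Y\le C$. By Eq. (8), the ratio $W_n/\hat W_n$ therefore lies between two positive constants. The bound on the difference now implies the bound on the logarithm. ∎

### C. Lower bound

We prove the second assertion of Theorem 2. Let $\rho$ be the standard normal density, and set $h=g+\theta_n$. Let $g$ have density $\rho(g)$ under $\hat\mu$ and density $\rho(g)(1+\sin Yg)$ under $\mu$. Both densities are nonnegative and normalized.

We first compare the sweeps. With $u=\theta-\theta_n$, put

$$Q_\pm=\int\sigma(\pm(g-u))\rho(g)\,dg,\qquad J_\pm=\int\sigma(\pm(g-u))\rho(g)e^{iYg}\,dg.$$

Then $Q_+=\hat P$ and $Q_-=1-\hat P$. Passing from $\hat\mu$ to $\mu$ adds $\operatorname{Im}J_\pm$ to these two probabilities.

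Move the contour in $J_\pm$ to $\operatorname{Im}g=2\pi$. The function $\sigma$ has period $2\pi i$, and the only pole crossed is $g=u+i\pi$. Hence

$$|J_\pm|\le2\pi e^{\pi^2/2}\rho(u)e^{-\pi Y}+e^{2\pi^2}e^{-2\pi Y}Q_\pm.$$

Also $Q_\pm\ge\frac12\sigma(-|u|)\ge c\rho(u)$, so $|J_\pm|\le Ce^{-\pi Y}Q_\pm$. For large $Y$ it follows that

$$\sup_\theta|L-\hat L|\le C_1e^{-\pi Y}, \tag{S9}$$

with $C_1$ independent of $n$.

We next compare the best-of-$n$ curves. At fixed $Y$, dominated convergence gives

$$\lim_{n\to\infty}(W_n-\hat W_n)=-\operatorname{Im}I,\qquad I=\int e^{-Ye^g+iYg}\rho(g)\,dg.$$

Since $|e^{-Ye^g}|\le1$ for $0\le\operatorname{Im}g\le\pi/2$, we may shift the contour to obtain

$$I=e^{-\pi Y/2}\int e^{iY(g-e^g)}\rho(g+i\pi/2)\,dg.$$

The phase has a single stationary point, $g=0$, where its value and its second derivative both equal $-1$. Outside a neighborhood of this point, $1/(1-e^g)$ and its derivative are bounded. One integration by parts therefore bounds that contribution by $O(1/Y)$. The stationary-phase formula gives

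$$I=e^{-\pi Y/2}\left[e^{\pi^2/8}Y^{-1/2}e^{-i(Y+\pi/4)}+O(1/Y)\right].$$

For large $Y\in\pi/4+\pi\mathbb N$, we thus have $|\operatorname{Im}I|\ge2\epsilon$.

Given a small $\delta$, take the least such $Y$ with $C_1e^{-\pi Y}\le\delta$. Then $\epsilon\ge c\,\omega(\delta)$, and any sufficiently large $n$ gives $|W_n-\hat W_n|\ge c\,\omega(\delta)$. Together with Eq. (S9), this proves Theorem 2. ∎

### D. Proof of the corollary

For the upper bound, take $Y=(\ln M)/(2\pi)$ and draw each bias independently with density $|\psi|/\|\psi\|_1$. Record $\|\psi\|_1\operatorname{sgn}\psi(\theta)$ for an answer and $0$ for a refusal. By Lemma 2, the mean of the records has systematic error at most $C\epsilon$ and standard deviation at most $C\Lambda/\sqrt M$. Both are $O(M^{-1/4}(\ln M)^{-1/2})$, uniformly in $n$.

For the lower bound, use the pair from Sec. II C with $\delta=M^{-1/2}$. Two Bernoulli laws whose logits differ by at most $\delta$ have relative entropy at most $\delta^2/8$, because $\sigma'\le1/4$. By the chain rule, the two laws of the whole experiment have relative entropy at most $1/8$, however the biases are chosen. Pinsker's inequality bounds their total variation distance by $1/4$. For any estimator, the two mean absolute errors therefore sum to at least

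$$\tfrac34|W_n-\hat W_n|\ge c\,M^{-1/4}(\ln M)^{-1/2}.$$

This proves the corollary. ∎

## III. Ensembles that keep the trade-off under distillation

In this section we prove Theorem 3 and the properties of the invariant family. We write

$$\ell=|\Delta|\le4,\qquad \Omega=2\pi/\ell\ge\pi/2,\qquad q=e^{-\pi\Omega}=e^{-2\pi^2/|\Delta|}<0.01.$$

By Lemma 1, the function $L(\theta)=\alpha\theta+\ln\lambda$ comes from an ensemble whenever $0<\alpha\le1$. By Eq. (5), its best-of-$n$ curve is $W_n^{\rm ML}(\alpha,\lambda)$.

### A. Near-linearity of the sweep

**Lemma 4.** *Let $L$ come from an ensemble, let $0<\alpha\le1$, and put $U(\theta)=L(\theta)-\alpha\theta$. If $|U(\theta+\ell)-U(\theta)|\le\zeta\ell$ for all real $\theta$, then*

$$|U(\theta)-U(\theta')|\le\zeta|\theta-\theta'|+C(\zeta+q)\quad\text{for all real }\theta,\theta'. \tag{S10}$$

*Proof.* Whole steps of length $\ell$ contribute at most $\zeta|\theta-\theta'|$. It remains to bound $U(\theta+t)-U(\theta)$ for $0\le t\le\ell$.

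Put $g_t(u)=\sigma(u+t)-\sigma(u)$, and write $\tilde g(y)=\int g(u)e^{-iyu}du$ for the Fourier transform. By Eq. (S1),

$$U(\theta+t)-U(\theta)=[(\xi-\alpha)*g_t](\theta),\qquad \tilde g_t(y)=\frac{\pi(e^{iyt}-1)}{i\sinh\pi y}.$$

Let $\varphi(y)$ equal $1$ for $|y|\le\Omega-1$, vanish for $|y|\ge\Omega-1/2$, and interpolate linearly in between. Define $k_1$ and $k_2$ by

$$\tilde k_1(y)=\varphi(y)\frac{e^{iyt}-1}{e^{iy\ell}-1},\qquad \tilde k_2(y)=[1-\varphi(y)]\,\tilde g_t(y).$$

Then $g_t=k_1*g_\ell+k_2$. We estimate both kernels by

$$\|k\|_1\le C\big(\|\tilde k\|_2+\|\tilde k'\|_2\big),$$

which follows from the Cauchy–Schwarz inequality and Plancherel's theorem.

For $|v|<2\pi$ and $0\le\tau\le1$, the function $(e^{i\tau v}-1)/(e^{iv}-1)$ has a removable singularity at $v=0$. It is bounded by $C/(2\pi-|v|)$, and its derivative is bounded by $C/(2\pi-|v|)^2$. Setting $v=y\ell$ and $\tau=t/\ell$, we find

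$$|\tilde k_1|+|\tilde k_1'|\le\frac C{\ell(\Omega-|y|)}\quad\text{for }|y|\le\Omega-\tfrac12.$$

Thus $\|k_1\|_1\le C/\ell$.

The function $\tilde k_2$ is supported in $|y|\ge\Omega-1>1/2$, where $|\tilde k_2|+|\tilde k_2'|\le Ce^{-\pi|y|}$. Thus $\|k_2\|_1\le Cq$.

The hypothesis says that $|(\xi-\alpha)*g_\ell|\le\zeta\ell$, and we also have $|\xi-\alpha|\le1$. Consequently,

$$|U(\theta+t)-U(\theta)|\le\zeta\ell\,\|k_1\|_1+\|k_2\|_1\le C(\zeta+q).$$

This proves Eq. (S10). ∎

### B. Proof of Eqs. (12)–(14)

Let $L_\pm$ describe the distilled student. Before distillation, the corresponding functions are $L_\pm(\theta+B_{\rm T}(\pm1))$. The two HDC profiles therefore satisfy

$$K^{\rm post}(\theta)=L_-(\theta)-L_+(\theta),\qquad K^{\rm pre}(\theta-B_{\rm T}(-1))=L_-(\theta)-L_+(\theta+\Delta).$$

Subtraction gives

$$\begin{aligned}L_+(\theta+\Delta)-L_+(\theta)&=K^{\rm post}(\theta)-K^{\rm pre}(\theta-B_{\rm T}(-1)),\\ L_-(\theta+\Delta)-L_-(\theta)&=K^{\rm post}(\theta+\Delta)-K^{\rm pre}(\theta-B_{\rm T}(-1)).\end{aligned} \tag{S11}$$

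All values of both right-hand sides, together with $K_{\rm eff}-K_0$, lie in one interval of length $2\eta$.

Set $\alpha=[L_+(0)-L_+(-\ell)]/\ell$. Lemma 1 gives $0<\alpha\le1$. The number $\alpha\Delta$ is one of the values in Eq. (S11). Hence $|K_{\rm eff}-K_0-\alpha\Delta|\le2\eta$, and both $L_+$ and $L_-$ satisfy the hypothesis of Lemma 4.

Fix one class and one $n$. Put $\delta=\zeta+q<1/2$, and choose $Y$ as in Lemma 3. Compare $L$ with

$$\hat L(\theta)=\alpha\theta+\ln\lambda_n,\qquad \ln\lambda_n=U(\theta_n).$$

By Eq. (S10), Lemma 3 applies and gives

$$\left|\ln\frac{W_n}{W_n^{\rm ML}(\alpha,\lambda_n)}\right|\le C\omega(\delta).$$

It remains to replace $\lambda_n$ by $\lambda=e^{U(0)}$, which is the parameter $\lambda_\pm$ of the theorem. Two Mittag-Leffler ensembles with the same index form an exact trade-off pair. Equations (S2) and (S10) therefore give

$$\left|\ln\frac{W_n^{\rm ML}(\alpha,\lambda_n)}{W_n^{\rm ML}(\alpha,\lambda)}\right|\le\left|\ln\frac{\lambda_n}\lambda\right|\le\zeta\ln n+\zeta\ln Y+C\delta.$$

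The last two terms are at most $C\omega(\delta)$. This proves Eq. (12). Setting $\eta=0$ gives Eq. (13).

For Eq. (14), use the same $\alpha$. Since $|B_{\rm T}|\le2\gamma$, the stated range of biases controls Eq. (S11) for every step inside $[-\ln n_{\max},0]$. Divide $[-\ln n,0]$ into steps of length $\ell$, and use $|U'|\le1$ on the remainder. This gives $|U(-\ln n)-U(0)|\le\zeta\ln n+\ell$. Applying Eq. (8) to both ensembles yields Eq. (14).

### C. Optimality of the constant $\pi^2$

Let the distilled student have

$$L_-(\theta)=\frac\theta2+q(\cos\Omega\theta-1)+\ln\lambda,\qquad L_+=L_--K_{\rm eff}.$$

For $0<y<\pi$, convexity gives $q\sinh\Omega y\le(y/\pi)\,q\sinh\pi\Omega\le y/(2\pi)$. Hence $0<\operatorname{Im}L_\pm(\theta+iy)<y$, and Lemma 1 supplies the two ensembles. By Eq. (S11), the HDC before distillation is the constant $K_{\rm eff}-\Delta/2$. Thus $\eta=0$, $\alpha=1/2$, and $\lambda_-=\lambda$.

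Expand $e^{q(1-\cos u)}=\sum_kd_ke^{-iku}$. The power series of the exponential gives $|d_1|\ge q/2$ and $|d_k|\le C(q/2)^{|k|}$. The coefficient of $z^{n-1}$ in $(1-z)^{-1-s}$ is $\Pi_n(s)$. Multiply Eq. (5) by $\lambda$ and let $\lambda\to\infty$. The convergence is uniform for complex $z$ near $0$, so for each $n$,

$$\frac{W_n^-}{W_n^{\rm ML}(1/2,\lambda)}\longrightarrow V_n=\sum_kd_k\frac{\Pi_n(1/2+ik\Omega)}{\Pi_n(1/2)}.$$

By Eq. (S7), the $k$th term is at most $C(\sqrt q/2)^{|k|}$ in modulus, uniformly in $n$. Thus $V_n\le C$, and dominated convergence gives

$$V_n=\sum_kd_k\frac{\Gamma(3/2)}{\Gamma(3/2+ik\Omega)}\,n^{ik\Omega}+o(1)\qquad(n\to\infty).$$

The sum is a continuous periodic function of $\ln n$. By Stirling's formula, its first Fourier coefficient has modulus at least

$$c\,q\,\Omega^{-1}e^{\pi\Omega/2}\ge c\,|\Delta|\,e^{-\pi^2/|\Delta|}.$$

The difference between its maximum and its minimum is at least as large. Every tail of the sequence $\ln n$ is dense modulo the period. Hence $|\ln V_n|\ge c|\Delta|e^{-\pi^2/|\Delta|}$ for some $n$.

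For sufficiently large $\lambda$, the supremum in Eq. (13) obeys a lower bound of the same form. Letting $\Delta\to0$ shows that $\pi^2$ cannot be increased. This completes the proof of Theorem 3. ∎

### D. The invariant family

Adding $B_{\rm T}(x)$ to every log-odds in Eq. (15) multiplies $\lambda_x$ by $e^{-\alpha B_{\rm T}(x)}$. The trade-off thus remains exact, and Eq. (16) follows. Conversely, suppose an exact trade-off survives every teacher. By Eq. (S11), the continuous function $L_+'=L_-'$ then has arbitrarily small periods. It is therefore constant, which gives Eq. (15).

The first two Taylor coefficients of Eq. (11) are

$$\Pr(N=0)=\frac1{1+\lambda},\qquad \Pr(N=1)=\frac{\alpha\lambda}{(1+\lambda)^2}.$$

These give Eq. (18).

For $s>0$, set $z=\exp(-s\lambda^{-1/\alpha})$ in Eq. (11). As $\lambda\to\infty$, the Laplace transform of $N/\lambda^{1/\alpha}$ tends to $1/(1+s^\alpha)$. This is the transform of the continuous law with survival function $E_\alpha(-t^\alpha)$ [21]. The continuity theorem then gives Eq. (19).

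Finally, we use the Tauberian theorem for power series [22]. If $v_n\ge0$ is monotone and $\sum v_nz^n\sim b(1-z)^{-\nu}$ as $z\uparrow1$, with $b,\nu>0$, then $v_n\sim b\,n^{\nu-1}/\Gamma(\nu)$. For $\alpha<1$,

$$\sum_{n\ge1}(1-W_n^{\rm ML})z^{n-1}=\frac{\lambda(1-z)^{\alpha-1}}{1+\lambda(1-z)^\alpha}\sim\lambda(1-z)^{\alpha-1}.$$

This proves the two tail formulas in Eq. (20). Their ratio is $\lambda_-/\lambda_+=e^K$, while $R_n\to1$ and $S_n\to0$. Hence $K_n\to K$.
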